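# The Exact Threshold for Removing the Qualification Condition from the Inertial Projection DC Algorithm with Inertia 1 − α/k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong, Lim, Thieu and Yen studied the inertial projection DC algorithm for linearly constrained indefinite quadratic programs with finite optimal value. Under a qualification condition and a bound on the constant inertia, they showed that every iteration sequence is bounded and approaches one connected component of the KKT point set. They asked whether the condition is needed. We determine how far their theorems extend when the inertial coefficient $\beta_k\in(0,1)$ equals $1-\alpha/k+O(k^{-2})$. Both theorems remain true for $\alpha\ge1$. For $\alpha\ge2$ the condition can be dropped, and every sequence converges to a KKT point. For $0<\alpha<2$ neither improvement is possible: a fixed program on a polytope in $\mathbb R^3$ has a nonconvergent sequence, and a fixed solvable program in $\mathbb R^4$ has unbounded ones. In this range the worst-case growth exponent of the iterates is exactly $1-\alpha/2$.

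## 1. Introduction

An *indefinite quadratic program under linear constraints* (IQP) is a problem
$$\min\big\{f(x):=\tfrac12x^TQx+q^Tx \mid x\in C\big\},\qquad C:=\{x\in\mathbb R^n\mid Ax\ge b\},$$
with $Q$ symmetric and $A\in\mathbb R^{m\times n}$. *Throughout, $C$ is nonempty and $f$ is bounded below on $C$.* The Projection DC decomposition algorithm [14] then converges linearly to a Karush–Kuhn–Tucker (KKT) point, even if $C$ is unbounded [10, 16].

De Oliveira and Tcheou [4] added inertia to DC algorithms, and You and Niu [19] enlarged its admissible range. For IQPs, Cuong, Lim, Thieu and Yen [3] obtained the scheme **InDCA1**,
$$x^{k+1}=P_C\big(x^k+\beta_k(x^k-x^{k-1})-\eta^{-1}\nabla f(x^k)\big),\qquad x^{-1}=x^0\in C. \tag{1}$$
Their $\beta_k$ is a constant, smaller than $1/2$ unless $Q$ is negative definite. Under a qualification condition (QC) on the unbounded pseudo-faces of $C$, they proved that the iterates are bounded [3, Theorem 4.1] and approach one component of the KKT point set [3, Theorem 4.2]. They asked whether (QC) can be omitted. One may also ask whether the component can be replaced by a point.

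For a constant coefficient in $[0,1)$, the error-bound method of [10, 18] gives both improvements (Remark 4.4). The limits of the two theorems appear when $\beta_k\to1$. We find them for the schedules $\beta_k=1-\alpha/k+O(k^{-2})$ used in accelerated methods:

| Property of all iteration sequences | Range of $\alpha>0$ |
|---|---|
| bounded, under (QC) | every $\alpha$ |
| approach one KKT component, even without (QC) | every $\alpha\ge1$ |
| bounded, without (QC) | if and only if $\alpha\ge2$ |
| convergent, with or without (QC) | if and only if $\alpha\ge2$ |

So for $1\le\alpha<2$ the two theorems of [3] hold as stated, but (QC) cannot be deleted from the first and the second cannot be upgraded to convergence. Our counterexamples use the objective $x_1^2-x_2^2$ of the example in [3] and allow its value $\eta=3$. We do not treat the proximal scheme InDCA2 of [3].

The closest work on such schedules concerns the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$; see [1, 2, 15]. For convex $f$ with a minimizer, its trajectories converge when $\alpha\ge3$ (see [9]). For each $\alpha<3$, Morteza [11] constructed a convex $C^1$ objective with an escaping trajectory. Smooth convex examples that use tilted walls appear in [12]. For unconstrained convex quadratics, Orvieto [13] analysed the heavy-ball recursion with $\alpha\ge2$. These results do not decide the present questions, which involve a fixed step, an indefinite quadratic and finitely many linear constraints. Without constraints, (1) converges for every $\alpha>0$ (diagonalize $Q$ and use Lemma 5.3(a)), so the threshold $2$ is created by the projection.

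Our Lyapunov function has the form used in [1, 2, 15], with a mixed quadratic term as in [13]. Since the KKT set is nonconvex, we replace the squared distance to a solution by a function modelled on Graf's construction in $N$-body scattering [7]. The examples use the Fermi–Ulam mechanism [17], in which a slow particle gains speed from vibrating walls.

Section 2 collects polyhedral facts, and Section 3 contains the energy estimates. The convergence theorems are proved in Section 4 and the examples are constructed in Section 5.

## 2. Preliminaries and Auxiliary Results

Let $P_C$ be the metric projection onto $C$, and let $\lambda_n(Q)$ be the largest eigenvalue of $Q$. For $I\subset\{1,\dots,m\}$ put
$$F_I=\{x\in C\mid A_ix=b_i\ \forall i\in I\},\qquad G_I={\rm pos}\{A_i^T\mid i\in I\},\qquad K_I=\{p\in F_I\mid\nabla f(p)\in G_I\}.$$
If $I(x)$ is the active set of $x\in C$, the normal cone to $C$ at $x$ is $-G_{I(x)}$. The *pseudo-face* $\mathcal F_I$ consists of the points with $I(x)=I$. With $0^+F_I$ denoting the recession cone, the condition of [3] reads
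$$Qv\notin G_I\quad\text{whenever $\mathcal F_I$ is unbounded and } 0\ne v\in0^+F_I. \tag{QC}$$

The KKT point set is $C_*=\bigcup_IK_I$. It is nonempty by the Frank–Wolfe theorem [6]. It has finitely many connected components, these lie at positive distances from each other, and $f$ is constant on each of them [10, Lemma 3.1].

**Lemma 2.1.** *There are $\delta_*>0$ and $\kappa\ge1$ such that the following hold for $0\le\delta\le\delta_*$.*

(a) *If $x\in F_I$ and ${\rm dist}(\nabla f(x),G_I)\le\delta$, then ${\rm dist}(x,K_I)\le\kappa\delta$.*

(b) *If ${\rm dist}(x,K_I)\le\delta$ for all $I$ in a family $\mathcal J$, then $\|x-p\|\le\kappa\delta$ for some $p\in\bigcap_{I\in\mathcal J}K_I$.*

*Proof.* Fix inequality descriptions of the sets $F_I$ and $G_I$. They give a finite linear system for each $K_I$ and for each intersection of these sets. In both cases $x$ violates the relevant system by $O(\delta)$. The violation of an inconsistent system is bounded away from zero by Farkas' lemma. For a consistent system, the distance to the solution set is at most a constant times the violation [8]. Only finitely many systems occur. ∎

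The next function behaves like half the squared distance to a KKT point that lies in all nearby pieces $K_I$ at once.

**Lemma 2.2.** *For each $r\in(0,\delta_*]$ there are $r_1>0$ and a function $W:\Omega\to[0,r^2/2]$, where $\Omega=\{x\mid{\rm dist}(x,C_*)\le r_1\}$, with the following property. For every $x\in\Omega$ there is $p\in C_*$ such that $\|x-p\|\le r$, $p\in K_I$ whenever ${\rm dist}(x,K_I)\le r_1$, and*
$$W(y)-W(x)\le\tfrac12\|y-p\|^2-\tfrac12\|x-p\|^2\qquad\forall y\in\Omega. \tag{2}$$

*Proof.* Put $r_j=r(\kappa+1)^{j-2^m}$ for $1\le j\le2^m$. Let $j(p)$ be the number of sets $I$ with $p\in K_I$, and define
$$W(x)=\tfrac12r^2+\tfrac12\min_{p\in C_*}\big(\|x-p\|^2-r_{j(p)}^2\big).$$
The minimum is attained because $j(\cdot)$ is upper semicontinuous. Let $p$ be a minimizer and $j=j(p)$; then (2) holds. The minimum is nonpositive on $\Omega$. Hence $\|x-p\|\le r_j\le r$ and $0\le W(x)\le r^2/2$.

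Suppose that ${\rm dist}(x,K_I)\le r_1$ and $p\notin K_I$. Lemma 2.1(b) gives $p'$ with $j(p')\ge j+1$ and $\|x-p'\|\le\kappa r_j$. The value at $p'$ is at most $\kappa^2r_j^2-r_{j+1}^2<-r_j^2$, contrary to the minimality of $p$. ∎

## 3. The Inertial Projection DCA with Growing Inertia

### 3.1. The algorithm

A *schedule of order* $\alpha>0$ is a sequence with
$$0<\beta_k<1,\qquad \beta_k=1-\alpha/k+O(k^{-2}),$$
for instance $\beta_k=(k+1)/(k+1+\alpha)$. An *iteration sequence* is a sequence generated by (1) with such a schedule and, as in [3], with $\eta>\max\{0,\lambda_n(Q)\}$.

In Sections 3 and 4 we divide $f$ by $\eta$, so that $\eta=1>\lambda_n(Q)$. The letter $M$ denotes constants that may depend on the sequence but not on $k$. Put
$$d^k=x^k-x^{k-1},\qquad e^k=x^{k+1}-x^{k-1},\qquad I_k=I(x^k).$$
Then (1) means that
$$g^{k+1}:=d^{k+1}-\beta_kd^k+\nabla f(x^k)\in G_{I_{k+1}}. \tag{3}$$
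Thus ${\rm dist}(\nabla f(x^k),G_{I_k})\le(1+\|Q\|)(\|d^k\|+\|d^{k-1}\|)$. After enlarging $\kappa$ and decreasing $\delta_*$, Lemma 2.1(a) gives
$${\rm dist}(x^k,K_{I_k})\le\kappa(\|d^k\|+\|d^{k-1}\|)\quad\text{if }\ \|d^k\|+\|d^{k-1}\|\le\delta_*. \tag{4}$$

### 3.2. Energy estimates

Define
$$P_k=\tfrac12\langle Qx^k,x^{k-1}\rangle+\tfrac12\langle q,x^k+x^{k-1}\rangle,\qquad E_k=P_k+\tfrac{1+\beta_{k-1}}4\|d^k\|^2.$$

**Lemma 3.1.** *The following assertions hold.*

(a) $E_{k+1}-E_k\le-\frac{1-\beta_k}4\|e^k\|^2+\frac{\beta_k-\beta_{k-1}}4\|d^k\|^2$.

(b) $\|d^{k+1}\|\le M(\|e^k\|+\|e^{k-1}\|)$.

(c) *The steps $d^k$ are bounded, $\sum_k\|d^k\|^2/k<\infty$, and $E_k$ has a finite limit $f_*$. Moreover, $\mathcal E_k:=E_k-f_*\ge-M/k$.*

*Proof.* By (3), $\langle g^{k+1},e^k\rangle\le0$. Assertion (a) follows from this and the identities
$$\langle\nabla f(x^k),e^k\rangle=2(P_{k+1}-P_k),\qquad d^{k+1}-\beta_kd^k=\tfrac{1+\beta_k}2(d^{k+1}-d^k)+\tfrac{1-\beta_k}2e^k.$$

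Monotonicity of the normal cone gives $\langle g^{k+1}-g^k,d^{k+1}\rangle\le0$. Substituting $d^k=e^k-d^{k+1}$ and $d^{k-1}=e^{k-1}-e^k+d^{k+1}$, we find
$$g^{k+1}-g^k=(2+\beta_k+\beta_{k-1})d^{k+1}-Qd^{k+1}+O(\|e^k\|+\|e^{k-1}\|).$$
Since $\lambda_n(Q)<1$, this proves (b).

Finally, $P_k=f\big(\frac{x^k+x^{k-1}}2\big)-\frac18\langle Qd^k,d^k\rangle$, so $E_k-\inf_Cf\ge\frac18\|d^k\|^2$. As $\beta_k-\beta_{k-1}=O(k^{-2})$, assertion (a) yields
$$E_{k+1}-\inf\nolimits_Cf\le(1+Mk^{-2})(E_k-\inf\nolimits_Cf).$$
Hence $E_k$ and $d^k$ are bounded. Summing (a) and using (b) gives the rest of (c). ∎

Call $p$ an *anchor at step $k$* if $p\in K_{I_k}\cap K_{I_{k+1}}$ and $f(p)=f_*$.

**Lemma 3.2.** *If $p\in K_{I_k}\cap K_{I_{k+1}}$ and $\phi_j=\frac12\|x^j-p\|^2$, then*
$$2\big(E_{k+1}-f(p)\big)=\tfrac{\beta_k}2\|e^k\|^2-(\phi_{k+1}-\phi_k)+\beta_k(\phi_k-\phi_{k-1}). \tag{5}$$
*There is $\delta_0>0$ such that, for large $k$, every such $p$ within distance $\delta_0$ of $x^{k-1},x^k,x^{k+1}$ is an anchor.*

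*Proof.* Expanding around $p$ gives
$$2(P_{k+1}-f(p))=\langle\nabla f(x^k),x^{k+1}-p\rangle+\langle\nabla f(p),x^k-p\rangle.$$
The last term vanishes because $p\in K_{I_k}$. Also $\langle g^{k+1},x^{k+1}-p\rangle=0$, because $p\in F_{I_{k+1}}$. So the right-hand side equals $-\langle d^{k+1}-\beta_kd^k,x^{k+1}-p\rangle$. Now (5) follows from
$$\langle d^{k+1},x^{k+1}-p\rangle=\phi_{k+1}-\phi_k+\tfrac12\|d^{k+1}\|^2,$$
$$\langle d^k,x^{k+1}-p\rangle=\phi_k-\phi_{k-1}+\tfrac12\|e^k\|^2-\tfrac12\|d^{k+1}\|^2.$$
In the second assertion, (5) gives $|E_{k+1}-f(p)|\le2\delta_0^2$. Since $f(C_*)$ is finite and $E_k\to f_*$, a small $\delta_0$ forces $f(p)=f_*$. ∎

Near a saddle point, $\mathcal E_k$ need not dominate $\|d^k\|^2$. The next lemma recovers such a bound when the step is nearly as long as its neighbours.

**Lemma 3.3.** *There is a positive integer $T$ such that, if $k\ge2T$ and $\bar d:=\max_{|i|\le T}\|d^{k+i}\|\le1/T$, then*
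$$\|d^k\|\le\bar d/2\qquad\text{or}\qquad\bar d^{\,2}\le T\max_{|i|\le T}\mathcal E_{k+i}.$$

*Proof.* Otherwise each $T$ has an index $k=k(T)$ that satisfies the hypotheses and violates both conclusions. Pass to a subsequence of $T$ along which $I_{k+i}$ is eventually constant for each $i\in\mathbb Z$. The limiting sets form a finite family $\mathcal J$, so all of them already occur for $|i|\le i_0$, for some $i_0$.

By (4), ${\rm dist}(x^k,K_I)\le(i_0+2\kappa)\bar d$ for $I\in\mathcal J$ and large $T$. Lemma 2.1(b) gives $p\in\bigcap_{I\in\mathcal J}K_I$ with $\|x^k-p\|\le R\bar d$, where $R$ does not depend on $T$. For fixed $i$ and large $T$, this $p$ is an anchor at step $k+i$.

Along a further subsequence, $(x^{k+i}-p)/\bar d\to u^i$ for every $i$. We have $\|u^i\|\le R+|i|$ and $\|u^0-u^{-1}\|\ge1/2$. Dividing (5) by $\bar d^{\,2}$ and passing to the limit, we obtain
$$\|u^i\|^2\le\langle u^{i+1},u^{i-1}\rangle\qquad\forall i\in\mathbb Z.$$
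Some $u^i$ is nonzero, hence all are, and $\log\|u^i\|$ is convex on $\mathbb Z$. Being at most $\log(R+|i|)$, it is constant. The displayed inequality then forces $u^{i+1}=u^{i-1}$ for all $i$. Lemma 3.1(b) now gives $u^0=u^{-1}$, a contradiction. ∎

For $0<\nu\le\min\{\alpha,2\}$, put $\omega_k=(k+1)^\nu-k^\nu$ and
$$H_k=k^\nu\mathcal E_k+\frac{\alpha-\nu}4\sum_{j=1}^{k-1}j^{\nu-1}\|e^j\|^2.$$

**Lemma 3.4.** *Let $2\le k_0<k_1$, and let $W_{k_0-1},\dots,W_{k_1}$ be nonnegative numbers with $|W_j-W_{j-1}|\le\|d^j\|$. Suppose that each step $k\in[k_0,k_1)$ has an anchor for which $W_{k\pm1}-W_k\le\phi_{k\pm1}-\phi_k$. Then*
$$U_k:=2H_k+\omega_{k-1}(W_k-W_{k-1})+\nu(\alpha+1-\nu)k^{\nu-2}W_{k-1}$$
*satisfies, with $M$ depending only on $\nu$ and the schedule,*
$$U_{k_1}\le U_{k_0}+\sum_{k=k_0}^{k_1}\epsilon_k,\qquad\epsilon_k:=M\big(k^{\nu-2}\|d^k\|^2+k^{-2}\big).$$

*Proof.* We have
$$2(H_{k+1}-H_k)=2k^\nu(E_{k+1}-E_k)+2\omega_k\mathcal E_{k+1}+\tfrac{\alpha-\nu}2k^{\nu-1}\|e^k\|^2.$$
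Insert Lemma 3.1(a) and (5). The coefficient of $\|e^k\|^2$ becomes
$$\tfrac12\big[\omega_k\beta_k-k^\nu(1-\beta_k)+(\alpha-\nu)k^{\nu-1}\big]=O(k^{\nu-2}).$$
Therefore
$$2(H_{k+1}-H_k)\le-\omega_k(W_{k+1}-W_k)+\omega_k\beta_k(W_k-W_{k-1})+Mk^{\nu-2}(\|d^k\|^2+\|d^{k+1}\|^2).$$
Now $\omega_k\beta_k=\omega_{k-1}-\nu(\alpha+1-\nu)k^{\nu-2}+O(k^{\nu-3})$ and $(k+1)^{\nu-2}W_k\le k^{\nu-2}W_k$. Hence
$$U_{k+1}-U_k\le Mk^{\nu-3}\|d^k\|+Mk^{\nu-2}(\|d^k\|^2+\|d^{k+1}\|^2).$$
Use $k^{\nu-3}\|d^k\|\le k^{\nu-2}\|d^k\|^2+k^{-2}$ and sum over $k$. ∎

**Corollary 3.5.** *For every small $r>0$ there is $\delta>0$ such that Lemma 3.4 applies to $W_j=W(x^j)$, with $W$ from Lemma 2.2, whenever $k_0$ is large and $\|d^j\|\le\delta$ for $k_0-2\le j\le k_1$.*

*Proof.* Choose $\delta$ with $(2\kappa+1)\delta\le r_1$ and $r+\delta\le\min\{\delta_0,1\}$. By (4), the points $x^{k_0-1},\dots,x^{k_1}$ lie in $\Omega$, and $x^k$ is within $r_1$ of $K_{I_k}$ and $K_{I_{k+1}}$ for $k_0\le k<k_1$. So the point $p$ that Lemma 2.2 attaches to $x^k$ is an anchor. Both inequalities required of $W_j$ follow from (2). ∎

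## 4. Convergence Theorems

The argument of [3, Theorem 4.1] needs only bounded steps, so it extends to every order.

**Theorem 4.1.** *Under* (QC)*, for every $\alpha>0$, each iteration sequence is bounded and has a cluster point in $C_*$.*

*Proof.* If the sequence is unbounded, then along a subsequence $\|x^k\|\to\infty$, $I_k=I$ and $x^k/\|x^k\|\to v\in0^+F_I$. By (3) and Lemma 3.1(c), ${\rm dist}(\nabla f(x^k),G_I)$ is bounded along it. So $Qv\in G_I$, contrary to (QC). Lemma 3.1(c) also gives $\liminf_k(\|d^k\|+\|d^{k-1}\|)=0$, and (4) provides the cluster point. ∎

The next two theorems do not assume (QC).

**Theorem 4.2.** *Every iteration sequence has the following properties.*

(a) *If $\alpha\ge1$, there is a connected component $C'$ of $C_*$ such that*
$$\|d^k\|+{\rm dist}(x^k,C')=O\big(k^{-\min\{\alpha,2\}/2}\big).$$

(b) *If $0<\alpha<2$, then $\|x^k\|=O(k^s)$ for every $s>1-\alpha/2$. If $1\le\alpha<2$, this also holds for $s=1-\alpha/2$.*

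*Proof.* Let $X=\{k\mid\|d^k\|>1/T\}$. If $k$ is large and $[k-jT,k+jT]$ misses $X$, then $j$ applications of Lemma 3.3 give
$$\|d^k\|\le\max\Big\{2^{-j},\ \big(T\max_{|i|\le jT}|\mathcal E_{k+i}|\big)^{1/2}\Big\}.$$
So for each $\delta>0$ there is $L$ such that
$$\|d^k\|\le\delta\quad\text{for all large $k$ with }[k-L,k+L]\cap X=\emptyset. \tag{6}$$

**Claim 1.** *If $0<\nu\le\min\{\alpha,1\}$, then $\sum_{k\in X}k^{\nu-1}<\infty$. If also $\nu<\alpha$, then $\sum_kk^{\nu-1}\|d^k\|^2<\infty$.*

By Lemma 3.1(c), $k^\nu\mathcal E_k$ is bounded below and $\sum\epsilon_k<\infty$. By Lemma 3.1(a),
$$H_{k+1}-H_k\le k^{\nu-1}\big(-\tfrac\nu4\|e^k\|^2+o(1)\big). \tag{7}$$
Together with Lemma 3.1(b), this gives $c_0>0$ such that
$$H_k\le H_{k-2}-c_0k^{\nu-1}\quad\text{for large }k\in X. \tag{8}$$

In Corollary 3.5 we have $|U_k-2H_k|\le Mr^2k^{\nu-1}$, with $M$ independent of $r$. Fix a small $r$ with $Mr^2\le c_0/4$, then the corresponding $\delta$, and then $L$. If $k$ is large, $l\ge k$ and $[k+2,l]$ misses $X$, then
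$$H_l\le H_k+\tfrac{c_0}2k^{\nu-1}+\sum_{j=k}^l\epsilon_j. \tag{9}$$
Indeed, (6) allows us to use Corollary 3.5 on $[k+L+4,l-L]$ when this interval is nondegenerate, and (7) covers the at most $2L+4$ remaining steps.

If $X$ is finite, (9) bounds $H_l$ from above. Otherwise take a large $l_0\in X$, and let $l_{i+1}$ be the first element of $X$ that is at least $l_i+2$. Adding (8) and (9) along this sequence shows that $H_{l_i}+\frac{c_0}2\sum_{j\le i}l_j^{\nu-1}$ is bounded above. Every large element of $X$ is some $l_i$ or $l_i+1$. In both cases, the claim follows from the lower bound on $k^\nu\mathcal E_k$ and Lemma 3.1(b).

For $\alpha<1$, Claim 1 and the Cauchy–Schwarz inequality give $\sum_{j\le k}\|d^j\|=O(k^{1-\nu/2})$ for every $\nu<\alpha$. This is (b) in that case. For $\alpha\ge1$, Claim 1 with $\nu=1$ shows that $X$ is finite. Hence $d^k\to0$ by (6).

**Claim 2.** *If $\alpha\ge1$ and $\nu=\min\{\alpha,2\}$, then $a_k:=k^{\nu/2}\|d^k\|$ is bounded.*

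Suppose that $\bar a_k:=\max_{j\le k}a_j\to\infty$. Corollary 3.5 applies from some index on, and $\nu-1\le\nu/2$. Therefore
$$k^\nu\mathcal E_k\le M\Big(1+a_k+\sum_{j\le k}j^{-2}a_j^2\Big)=o(\bar a_k^2).$$
Infinitely many $k$ satisfy both $a_k=\bar a_k$ and $\bar a_{k+T}\le\frac32a_k$. Otherwise $\bar a_k$ would grow geometrically, whereas $\bar a_k=O(k)$. At these indices, $\bar d\le(\frac32+o(1))\|d^k\|$ and $\mathcal E_{k+i}\le o(\|d^k\|^2)$ for $|i|\le T$. This contradicts Lemma 3.3.

Claim 2 and (4) give ${\rm dist}(x^k,C_*)=O(k^{-\nu/2})$. The components of $C_*$ are separated and $d^k\to0$, so the nearest component is eventually fixed. This proves (a). Summing the steps completes the proof of (b). ∎

The bound $\|d^k\|=O(1/k)$ is not summable, so convergence needs a further argument. We show that each displacement of fixed size lowers $H_k$ by a fixed amount.

**Theorem 4.3.** *If $\alpha\ge2$, every iteration sequence converges to a KKT point.*

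*Proof.* Take $\nu=2$. By Theorem 4.2, $\|d^k\|\le V/k$ for some $V$, so $\sum\epsilon_k<\infty$. By (4) and Lemmas 2.1(b) and 3.2, each large step $k$ has an anchor within $O(1/k)$ of $x^k$. Then (5) gives $\mathcal E_k=O(k^{-2})$, so $H_k$ is bounded below.

Fix $0<\varepsilon<\min\{\delta_*,\delta_0,1\}$. Choose $0<\rho_0<\dots<\rho_{2^m}=\varepsilon$ such that
$$\kappa\rho_i\le\rho_{i+1}/4,\qquad2V\kappa\rho_i+\alpha\kappa^2\rho_i^2\le\rho_{i+1}^2/8.$$
Let $k_0$ be large. The families $\mathcal J_i=\{I\mid{\rm dist}(x^{k_0},K_I)\le\rho_i\}$ are nonempty and increasing, so $\mathcal J_i=\mathcal J_{i+1}$ for some $i$. Choose $p\in\bigcap_{I\in\mathcal J_i}K_I$ with $\|x^{k_0}-p\|\le\kappa\rho_i$.

Suppose there is a first $k_1>k_0$ with $\|x^{k_1}-p\|>\rho_{i+1}/2$. For $k_0\le k\le k_1$, (4) gives
$${\rm dist}(x^{k_0},K_{I_k})\le\tfrac34\rho_{i+1}+o(1),$$
where $o(1)$ refers to $k_0\to\infty$. Hence $I_k\in\mathcal J_i$, and $p$ is an anchor at every step in $[k_0,k_1)$. Apply Lemma 3.4 with $W_j=\phi_j$, so that
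$$U_k=2H_k+(2k-1)(\phi_k-\phi_{k-1})+2(\alpha-1)\phi_{k-1}.$$
Since $\phi_{k_0}-\phi_{k_0-1}\le\kappa\rho_iV/k_0$ and $\phi_{k_1}>\phi_{k_1-1}$, we have
$$U_{k_0}\le2H_{k_0}+\tfrac18\rho_{i+1}^2+o(1),\qquad U_{k_1}\ge2H_{k_1}+\tfrac14\rho_{i+1}^2-o(1).$$
Thus $H_{k_1}\le H_{k_0}-\rho_1^2/32$ for all sufficiently large $k_0$.

Restart the argument at $k_1$. As $H_k$ is bounded below, only finitely many restarts occur. A tail of the sequence therefore lies in a ball of radius $\varepsilon$. So the sequence is Cauchy, and its limit lies in $C_*$ by Theorem 4.2(a). ∎

**Remark 4.4.** For a constant $\beta_k=\beta\in[0,1)$, Lemma 3.1(a),(b) and Lemma 3.2 hold unchanged. Then $E_k$ decreases to a finite limit and $d^k\to0$. For large $k$ there is an anchor within $M\sum_{|i|\le1}\|d^{k+i}\|$ of $x^k$, so (5) gives $0\le\mathcal E_{k+1}\le M(\mathcal E_{k-3}-\mathcal E_{k+1})$. As in [10, 18], $R$-linear convergence to a KKT point follows, without (QC).

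## 5. Two Examples

Minimize $f(x)=x_1^2-x_2^2$ over one of the polyhedra
$$C^{(3)}=\{x\in\mathbb R^3\mid x_1\ge-1,\ 0\le x_2\le1,\ x_1+x_2+|x_3|\le2\},$$
$$C^{(4)}=\{x\in\mathbb R^4\mid x_1\ge-1,\ 0\le x_2\le1,\ 5x_1+5x_2+4|x_3|-3x_4\le10\}.$$
Each program has five linear constraints and optimal value $-1$. The first satisfies (QC) because $C^{(3)}$ is compact.

**Theorem 5.1.** *Let $\eta>2$ be rational, and take any schedule of order $\alpha\in(0,2)$.*

(a) *Some iteration sequence in $C^{(3)}$ has the segment $\{0\}\times\{1\}\times[-1,1]$ as its set of cluster points.*

(b) *If $\max\{0,1-\alpha\}<s<1-\alpha/2$, some iteration sequence in $C^{(4)}$ satisfies $\|x^k\|=k^{s+o(1)}$.*

Combining this with Theorems 4.2 and 4.3 gives the threshold.

**Corollary 5.2.** *For a schedule of order $\alpha>0$ and IQPs with finite optimal value, the following are equivalent:*

(i) *$\alpha\ge2$;*

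(ii) *all iteration sequences of all such IQPs are bounded;*

(iii) *all iteration sequences of all such IQPs satisfying* (QC) *converge.*

*For $\alpha<2$, the supremum of $\limsup_k\log(1+\|x^k\|)/\log k$ over all such IQPs and their iteration sequences is $1-\alpha/2$.*

In the construction, $x_1$ oscillates with amplitude of order $k^{-\alpha/2}$ and shakes two walls. The variables after $x_2$ bounce between these walls. The variable $x_2$ only delays the first contact. The auxiliary notation below is independent of Sections 3 and 4.

### 5.1. Free motion and impacts

Write $x=(z,t,y)$ with $z=x_1$ and $t=x_2$, and put $\lambda=2/\eta\in(0,1)$. The last two constraints, which we call the *walls*, are
$$z+t-1\le g^\pm:=1+\langle a^\pm,y\rangle.$$
Here $a^\pm=\pm1$ for $C^{(3)}$ and $a^\pm=(\pm\frac45,\frac35)$ for $C^{(4)}$. These unit vectors satisfy $\langle a^+,a^-\rangle=-c$, with $c=1$ and $c=7/25$ respectively. We call $g^\pm$ the *gaps*.

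Without projection, the recursion is
$$z_{k+1}=(1+\beta_k-\lambda)z_k-\beta_kz_{k-1}, \tag{10}$$
$$t_{k+1}=(1+\lambda)t_k+\beta_k(t_k-t_{k-1}),\qquad y_{k+1}=y_k+\beta_k(y_k-y_{k-1}).$$
Let $(\tilde z,\tilde t,\tilde y)$ be the point to be projected, with gaps $\tilde g^\pm$, and suppose that $\tilde t\ge1$. Two kinds of step will occur.

- *Free step.* If $(\tilde z,1,\tilde y)$ is feasible, it is the projection.
- *Impact of size $J$.* If $\tilde z-\tilde g^\pm=2J$ for one sign, with $0\le J\le\tilde t-1$, and $(\tilde z-J,1,\tilde y+Ja^\pm)$ is feasible, then this point is the projection.

In the second case the correction $J(-1,-1,a^\pm)+(\tilde t-1-J)(0,-1,0)$ is a nonnegative combination of active inner normals, which justifies the assertion. An impact lowers $z$ by $J$, raises the gap of the wall that is hit by $J$, and lowers the other gap by $cJ$. Once $t_k=1$, the next $\tilde t$ is at least $1+\lambda$.

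Put $|z|_k=(z_k^2+z_{k-1}^2)^{1/2}$. As $l\to\infty$, uniformly in $k>l$,
$$\beta_l\cdots\beta_{k-1}=(1+o(1))(l/k)^\alpha. \tag{11}$$

**Lemma 5.3.** (a) *There is $\Gamma\ge1$ such that, for large $l$ and all $k\ge l$, every solution of (10) from time $l$ on satisfies*
$$\Gamma^{-1}l^{\alpha/2}|z|_l\le k^{\alpha/2}|z|_k\le\Gamma l^{\alpha/2}|z|_l.$$
*This holds for every $\alpha>0$ and $\lambda\in(0,1)$.*

(b) *Let $\lambda$ be rational, and fix $\tau>1$, $N,R\ge1$ and $\bar s<1-\alpha/2$. Suppose that $R^{-1}\le k^{\alpha/2}|z|_k\le R$ for $k\ge l$, and that $(Rl)^{-1}\le\delta\le Rl^{\bar s-1}$. If $l$ is large in terms of the fixed data, there is an integer $p$ with $|p-\tau l|\le1+4R^2l^{1-\alpha/2}$ such that*
$$z_k\le z_p+\delta(|k-p|-N)\qquad\forall k\ge l,\ k\ne p. \tag{12}$$

*Proof.* The forms $\psi_k(a,b)=a^2-(1+\beta_k-\lambda)ab+\beta_kb^2$ converge to a positive definite form, and $\psi_{k+1}=(1+O(k^{-2}))\psi_k$. By (10), $\psi_k(z_{k+1},z_k)=\beta_k\psi_k(z_k,z_{k-1})$. Together with (11), this proves (a).

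For (b), let $p$ maximize $z_k-\frac\delta2|k-\tau l|$ over $k\ge l$, as in Ekeland's principle [5]. Comparison with $k=\lceil\tau l\rceil$ gives the bound on $|p-\tau l|$. Moreover, $z_k\le z_p+\frac\delta2|k-p|$ for all $k\ge l$. This implies (12) when $|k-p|\ge2N$.

Suppose that (12) fails for some $0<|k-p|<2N$ along a sequence of instances with $l\to\infty$. Note that $p^{\alpha/2}\delta\to0$. Along a subsequence, $p^{\alpha/2}z_{p+i}$ converges for each $i\in\mathbb Z$ to
$$Z_i=Z\cos(i\theta+\varphi),\qquad Z>0,\quad2\cos\theta=2-\lambda,$$
and $Z_i\le Z_0$. The number $\theta/\pi$ is irrational, since otherwise $2-\lambda\in(1,2)$ would be a rational algebraic integer. Hence $Z_0=Z$ and $Z_i<Z_0$ for every $i\ne0$. This contradicts the assumed failure. ∎

### 5.2. Infinitely many impacts

For $\tau>1$ put
$$\mu=\tau^{1-\alpha},\qquad\sigma=\int_1^\tau\xi^{-\alpha}d\xi,\qquad\Phi(\omega)=\frac{1+\mu}c-\frac\mu\omega.$$
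The largest fixed point $\rho$ of $\Phi$ is the larger root of $c\rho^2-(1+\mu)\rho+c\mu=0$. It satisfies $\max\{1,\mu\}/c\le\rho\le(1+\mu)/c$.

For $c=1$, take any $\tau>1$; then $\rho=\max\{1,\mu\}$. For $c<1$, the continuous function $\log\rho/\log\tau$ tends to $\infty$ as $\tau\downarrow1$ and to $\max\{0,1-\alpha\}$ as $\tau\to\infty$. We then choose $\tau$ with $\rho=\tau^s$. In both cases we can fix $\bar\rho$ and $\bar s$ with
$$\rho<\bar\rho<\tau^{\bar s},\qquad0<\bar s<1-\alpha/2.$$
Note that $\Phi(\bar\rho)<\bar\rho$. Put $\varepsilon=\tau^{-\alpha}/2$ and $B=4\bar\rho/c$, and fix $N$ with
$$N\varepsilon/(2\tau)>2\Gamma B. \tag{13}$$
Let $\zeta$ be a nonzero solution of (10) with $\zeta_{-1}=\zeta_0$, scaled so that $|\zeta_k|\le\lambda/8$ for all $k$. Since every $\beta_k$ is positive, $|\zeta|_k$ never vanishes. By Lemma 5.3(a), it is of exact order $k^{-\alpha/2}$.

In all our orbits, $z_k=\zeta_k$ and $g^++g^-=2$ before a large time $l_0$ of first impact. An impact adds $(1-c)J\ge0$ to the increment of $g^++g^-$, so this sum is nondecreasing.

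When $x^l$ results from an impact, write $g$ for the gap of the wall just hit and $h$ for the other gap. Put
$$D=g_l+h_l\ge2,\qquad v=h_{l-1}-h_l,\qquad w=g_l-g_{l-1}\ge v.$$
The *free continuation* extends $z,g,h$ beyond $l$ as if the walls were absent. Since $g_l=z_l$, it satisfies
$$g_k=z_l+wS_k,\qquad h_k=h_l-vS_k,\qquad S_k=\sum_{i=l+1}^k\pi_i,\quad\pi_i=\beta_l\cdots\beta_{i-1}.$$

Let ${\rm osc}$ denote the maximum minus the minimum over a set. A compact segment $\Xi$ of initial points is *good at time $l$* if it has the following four properties.

- **(G1)** All its orbits have impacts at the same times $l_0<\dots<l_j=l$, on the same alternating walls, with free steps in between. Here $l_{i+1}\ge\sqrt\tau\,l_i$, and the sizes satisfy $J_i\le(2\tau B/\sigma)l_i^{\bar s-1}$. The iterates up to time $l$ are affine on $\Xi$.
- **(G2)** At the midpoint, $D\le l^{\bar s}$, $v=u:=D/(\sigma l)$ and $\omega:=w/v\le\bar\rho$. From now on $D,u,\omega$ denote these midpoint values.
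- **(G3)** ${\rm osc}\,v=u$ and ${\rm osc}\,h_l\le u\sqrt l$. Each of $w,z_l,z_{l-1}$ has oscillation at most $2u/c$.
- **(G4)** On $\Xi$, the free continuation satisfies $z_k\le z_l+\varepsilon u(k-l)$ for all $k\ge l$.

**Lemma 5.4.** *For arbitrarily large $l_0$, there is a segment that is good at time $l_0$.*

*Proof.* Apply Lemma 5.3(b) to $\zeta$, with a large $l$ and $\delta=\varepsilon/(\sigma\tau l)$, and let $l_0=p$. Choose $t_0>0$ so that the unprojected recursion reaches $1+\lambda/2$ at time $l_0$. Since $t_{k+1}\ge(1+\lambda)t_k$, we have $t_k\le1-\lambda/4$ for $k<l_0$.

For $0\le J\le4/(c\sigma l_0)$, let $y_0$ be the multiple of $a^+-a^-$ with $g^+=\zeta_{l_0}-2J$, and start from $(\zeta_0,t_0,y_0)$. For $k<l_0$ we have $\zeta_k+t_k-1\le-\lambda/8\le g^+\le g^-$, so no projection is needed and $y$ stays at rest. At time $l_0$ there is an impact of size $J$, after which
$$w=J,\qquad v=cJ,\qquad g_{l_0}+h_{l_0}=2+(1-c)J.$$
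Take as midpoint the value of $J$ with $v=(g_{l_0}+h_{l_0})/(\sigma l_0)$, and call this common value $u$. Restrict $J$ by $|v-u|\le u/2$. Then (G1)–(G3) hold, with $\omega=1/c$.

We have $\delta=(\frac12+o(1))\varepsilon u$ and $J\le Bu$. The impact changes each $z_k$ by at most $\Gamma J$. So (12) and (13) give (G4). ∎

**Lemma 5.5.** *If $l_0$ is large enough, every segment that is good at time $l$ contains a segment that is good at a time $p=(\tau+o(1))l$, with exactly one more impact. On the smaller segment $g^+_p+g^-_p=(\omega+o(1))D$, and the new midpoint ratio is $\omega'=\Phi(\omega)+o(1)$. The error terms tend to zero as $l\to\infty$, uniformly over good segments.*

*Proof. Step 1: the next impact time.* By (G1) and Lemma 5.3(a), the free continuation satisfies
$$k^{\alpha/2}|z-\zeta|_k\le\Gamma\sum_iJ_il_i^{\alpha/2}=O\big(l_0^{\bar s-1+\alpha/2}\big)\qquad(k\ge l).$$
The exponent is negative. So, for large $l_0$, $k^{\alpha/2}|z|_k$ lies between two positive constants that do not depend on the segment. Also $2/(\sigma l)\le u\le l^{\bar s-1}/\sigma$.

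Apply Lemma 5.3(b) to the free continuation $\bar z$ of the midpoint, with $\delta=\varepsilon u/(2\tau)$. This gives $p=(\tau+o(1))l$. By (11),
$$S_p=(1+o(1))\sigma l,\qquad\pi_i\ge\pi_p=2\varepsilon+o(1)\quad(l<i\le p).$$

*Step 2: the size of the impact.* Parametrize $\Xi$ by $\xi\in[-\frac12,\frac12]$ so that $v=(1+\xi)u$. For the free continuation, consider the affine function $J(\xi)=(z_p-h_p)/2$. By (G2), $J(0)=o(D)$. By (G3), its slope is $(\frac12+o(1))D$.

Hence $J$ takes every value in $[0,Bu]$ on an interval $\Xi'\subset\Xi$ of length $O(1/l)$, on which $\xi=o(1)$. On $\Xi'$ we have
$$v=(1+o(1))u,\qquad w=(\omega+o(1))u,\qquad\sup_{k\ge l}|z_k-\bar z_k|=o(u),\qquad{\rm osc}\,g_p=O(u).$$

*Step 3: no earlier contact.* Let $\xi\in\Xi'$. For $l<k\le p$, (G4) gives
$$g_k-z_k\ge wS_k-\varepsilon u(k-l)\ge0.$$
For $l<k<p$, (12) and (13) give
$$h_k-z_k\ge-2J+\varepsilon u(p-k)-\delta(p-k-N)-o(u)\ge N\delta-2Bu-o(u)>0.$$
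For large $l_0$, the constraint $z\ge-1$ stays inactive and $J\le\lambda$. So all steps before $p$ are free, and $x^p$ results from an impact of size $J$ on the wall with gap $h$. The other wall remains satisfied, since $g_p-cJ\ge z_p-J$.

*Step 4: the new segment.* After this impact the walls exchange roles. The new speeds are
$$v'=cJ-w\pi_p,\qquad w'=J-v\pi_p,$$
and the new sum of the gaps is
$$D'=g_p+h_p+(1-c)J=(\omega+o(1))D.$$
As $J$ runs through $[0,Bu]$, $v'$ runs from a negative value to at least $(3\bar\rho-o(1))u$. At some point of $\Xi'$ we therefore have $v'=D'/(\sigma p)$. Call this value $u'$, so that $u'=(\omega/\tau+o(1))u$. The segment
$$\Xi''=\{\xi\in\Xi'\mid|v'-u'|\le u'/2\}$$
has this point as its midpoint, and ${\rm osc}\,v'=u'$ on it. We check that $\Xi''$ is good at time $p$.

Property (G1) holds because $J\le Bu\le(2\tau B/\sigma)p^{\bar s-1}$.

At the midpoint, $J=(1+\mu+o(1))u'/c$ and $v\pi_p=(\mu/\omega+o(1))u'$. Thus $\omega'=\Phi(\omega)+o(1)\le\bar\rho$. Also $D'\le(\bar\rho+o(1))l^{\bar s}\le p^{\bar s}$. This is (G2).

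On $\Xi''$ we have ${\rm osc}\,J=(1/c+o(1))u'$. Together with Step 2, this gives (G3).

Finally, the new free continuation $z'$ differs from $z$ by at most $\Gamma J$. For $k>p$, (12) and (13) yield
$$z'_k-z'_p\le\delta(k-p-N)+2\Gamma Bu+o(u)\le\delta(k-p)\le\varepsilon u'(k-p).$$
This is (G4). ∎

*Proof of Theorem 5.1.* Lemmas 5.4 and 5.5 give nested compact segments. Let $x^0$ lie in all of them. Its orbit hits the two walls alternately, at times $l_j$ with $l_{j+1}/l_j\to\tau$. Along it, $z_k\to0$ and $t_k=1$ for $k\ge l_0$.

In $C^{(3)}$, the values of $x_3$ at the impacts approach $-1$ and $1$ alternately. Moreover, $|x_3^k|\le1+o(1)$, and the steps of $x_3$ tend to zero by (G2) and (G3). This proves (a).

In $C^{(4)}$, the midpoint ratios $\omega_j\in[1,\bar\rho]$ satisfy $\omega_{j+1}=\Phi(\omega_j)+o(1)$. Since $\Phi$ is continuous and increasing, their lower and upper limits are fixed points of $\Phi$. For $c<1$ the smaller fixed point is less than $1$, so $\omega_j\to\rho=\tau^s$.

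Hence $g^++g^-=\rho^{j+o(j)}$ at time $l_j=\tau^{j+o(j)}$. This sum is nondecreasing and equals $2+\frac65x_4$, so $x^k_4=k^{s+o(1)}$. The constraints give $4|x_3|\le15+3x_4$, and (b) follows. ∎

The initial points in Theorem 5.1 depend on the schedule, and we make no claim about typical initial points. One case of the component theorem also remains undecided: *does every iteration sequence approach a single component of $C_*$ when $0<\alpha<1$?*
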